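\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{fullpage,times}
\usepackage{amsmath,amsthm,amssymb}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\reals}{\mathbb{R}}
\DeclareMathOperator*{\argmin}{argmin}

\title{A Short Primal Proof of the Convergence of\\
Proximal Stochastic Dual Coordinate Ascent}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short, self-contained proof of the duality gap bounds of
Shalev-Shwartz and Zhang for proximal stochastic dual coordinate ascent.
In place of the duality between smoothness and strong convexity, it uses one
elementary fact: a nonnegative smooth function cannot decrease quickly. The
proof covers arbitrary norms and all five update rules, gives the original
constants, and extends to Lipschitz losses.
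\end{abstract}

\section{Introduction}

Given data matrices $X_1,\ldots,X_n\in\reals^{d\times k}$, convex losses
$\phi_1,\ldots,\phi_n:\reals^k\to\reals$, a closed proper convex regularizer
$g$ on $\reals^d$, and $\lambda>0$, we wish to minimize
\[
P(w)=\frac1n\sum_{i=1}^n\phi_i(X_i^\top w)+\lambda g(w).
\]
Denote the minimum by $P^*$. Writing $f^*(u)=\sup_x[u^\top x-f(x)]$ for the
conjugate of a function $f$, the dual objective at
$\alpha=(\alpha_1,\ldots,\alpha_n)\in\reals^{k\times n}$ is
\[
D(\alpha)=-\frac1n\sum_{i=1}^n\phi_i^*(-\alpha_i)-\lambda g^*(v(\alpha)),
\qquad v(\alpha)=\frac1{\lambda n}\sum_{i=1}^nX_i\alpha_i .
\]

Fix a norm $\|\cdot\|_P$ on $\reals^k$ and a norm $\|\cdot\|_{P'}$ on
$\reals^d$, with dual norms $\|\cdot\|_D$ and $\|\cdot\|_{D'}$. Throughout,
$g$ is $1$-strongly convex:
\begin{equation}\label{eqn:sc}
g(w+h)\ge g(w)+v^\top h+\tfrac12\|h\|_{P'}^2
\qquad\text{for all $w,h$ and all }v\in\partial g(w).
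\end{equation}
Each $\alpha$ therefore determines a unique predictor
\[
w(\alpha)=\argmin_w\,[\,g(w)-v(\alpha)^\top w\,],
\]
usually written $\nabla g^*(v(\alpha))$. The \emph{duality gap} at $\alpha$ is
$P(w(\alpha))-D(\alpha)$. We treat two classes of losses.

\begin{definition}
A function $\phi:\reals^k\to\reals$ is \emph{$(1/\gamma)$-smooth}, where
$\gamma>0$, when it is differentiable and
\[
\phi(x+\delta)\le\phi(x)+\nabla\phi(x)^\top\delta+\frac1{2\gamma}\|\delta\|_P^2
\qquad\text{for all }x,\delta .
\]
It is \emph{$L$-Lipschitz}, where $L>0$, when
$|\phi(x+\delta)-\phi(x)|\le L\|\delta\|_P$ for all $x,\delta$.
\end{definition}

The Prox-SDCA method of Shalev-Shwartz and Zhang \cite{SZ12} increases $D$ by
changing one randomly chosen $\alpha_i$ at a time. They showed that the
expected duality gap converges linearly for smooth losses, and at rate
$O(1/T)$ for Lipschitz losses. This paper gives a simpler proof of these
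theorems.

\section{Main Results}

Figure~\ref{fig:sdca} describes the method. Here $R>0$ is an upper bound on
all the operator norms
\[
\|X_i\|=\sup_{u\ne0}\frac{\|X_iu\|_{D'}}{\|u\|_D}
=\sup_{h\ne0}\frac{\|X_i^\top h\|_P}{\|h\|_{P'}},
\]
and $\gamma$ is either $0$ or a number for which all the losses are
$(1/\gamma)$-smooth. For the current pair $\alpha$, $w=w(\alpha)$, the update
rules refer to the quantities
\begin{align*}
\rho_i&=\phi_i(X_i^\top w)+\phi_i^*(-\alpha_i)+w^\top X_i\alpha_i,\\
Q_i(\Delta)&=\phi_i^*(-\alpha_i)-\phi_i^*(-\alpha_i-\Delta)-w^\top X_i\Delta
-\frac1{2\lambda n}\|X_i\Delta\|_{D'}^2 .
\end{align*}

\begin{figure}[htbp]
\centering
\fbox{\begin{minipage}{0.9\linewidth}
\begin{center}\textbf{\texttt{Procedure Prox-SDCA}}\end{center}
\textbf{Start} from $\alpha^{(0)}=0$, and write $w^{(t)}=w(\alpha^{(t)})$.

\smallskip
\textbf{Step} $t=1,2,\ldots$: Let $\alpha=\alpha^{(t-1)}$ and $w=w^{(t-1)}$.
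Draw $i$ uniformly, independently of the past. Take $u$ with
$-u\in\partial\phi_i(X_i^\top w)$ and put $z=u-\alpha_i$. Obtain
$\alpha^{(t)}$ by adding to $\alpha_i$ one of the following vectors $\Delta$,
or any vector whose dual value is at least as large.
\begin{description}
\item[Option I:] $\Delta$ maximizes $Q_i$.
\item[Option II:] $\Delta=sz$, where $s$ maximizes $Q_i(sz)$ over $[0,1]$.
\item[Option III:] $\Delta=sz$ with
$\displaystyle s=\min\Bigl\{1,\
\frac{\rho_i+\frac\gamma2\|z\|_D^2}
{\|z\|_D^2\,(\gamma+\|X_i\|^2/(\lambda n))}\Bigr\}$,
and $s=1$ if the denominator vanishes.
\item[Option IV:] Option III with $R$ in place of $\|X_i\|$. For $L$-Lipschitz
losses and $\gamma=0$, any $U\in[\|z\|_D^2,4L^2]$ may stand in for
$\|z\|_D^2$.
\item[Option V (smooth case):] $\Delta=sz$ with
$s=\lambda n\gamma/(R^2+\lambda n\gamma)$.
\end{description}
\textbf{Output}, given $0\le T_0<T$: the pair $(\bar w,\bar\alpha)$ is either
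the average of $(w^{(t)},\alpha^{(t)})$ over $T_0\le t<T$, or
$(w^{(t)},\alpha^{(t)})$ for an independent uniform $t\in\{T_0+1,\ldots,T\}$.
\end{minipage}}
\caption{The method of \cite{SZ12}.}
\label{fig:sdca}
\end{figure}

In two details the figure follows the later formulation by the same authors
\cite{SZ13acc}. The step in Options III and IV is truncated at $1$, since a
longer step can leave the domain of $D$. Also, the averaged predictor is the
average of the $w^{(t)}$. This is the vector that \cite{SZ12} analyzes, and for
non-quadratic $g$ it need not equal $w(\bar\alpha)$.

We use the normalization
\begin{equation}\label{eqn:norm}
P^*-D(0)\le1 .
\end{equation}
In \cite{SZ12} it is deduced from the hypotheses $\phi_i\ge0$ and
$\frac1n\sum_i\phi_i(0)\le1$, with the tacit convention that $g$ is minimized
at $0$. Indeed, these give $P^*\le P(0)\le1+\lambda g(0)$ and
$D(0)=\frac1n\sum_i\inf\phi_i+\lambda\min g\ge\lambda g(0)$.\footnote{Some
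condition on $g$ is needed. Take $n=d=k=1$, $X_1=\lambda=\gamma=1$, $R=2$,
$\phi_1(x)=x^2/2$ and $g(w)=(w-b)^2/2$. After $t$ steps of Option V the gap is
$(9/25)^t\,b^2/2$, which is unbounded in $b$.}
For any other finite initial error, our proofs give the same statements with
the argument of each logarithm multiplied by $P^*-D(0)$.

\begin{theorem}[{\cite[Theorem 1]{SZ12}}]\label{thm:smooth}
Let every $\phi_i$ be $(1/\gamma)$-smooth, and put
$N=n+\frac{R^2}{\lambda\gamma}$. Under any of Options I--V, and for every
$\epsilon_P>0$,
\begin{align*}
\E[P(w^{(T)})-D(\alpha^{(T)})]&\le\epsilon_P
&&\text{whenever}\quad T\ge N\log\frac{N}{\epsilon_P},\\
\E[P(\bar w)-D(\bar\alpha)]&\le\epsilon_P
&&\text{whenever}\quad T_0\ge N\log\frac{N}{(T-T_0)\,\epsilon_P}.
\end{align*}
\end{theorem}

The idea of the proof is as follows. The value $D(\alpha)$ is the minimum of
the primal objective after each loss has been replaced by an affine minorant.
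Call the difference between a loss and its minorant the \emph{residual}. The
gap is the average of the residuals at $w$, and a step tries to add one of them
back. The minimizer can respond by moving to a point where that residual is
smaller. But the residual is nonnegative and smooth, so it decreases slowly,
while strong convexity charges for the move. Hence a fixed fraction of the
residual is gained wherever the minimizer goes.

\begin{theorem}[{\cite[Theorem 2]{SZ12}}]\label{thm:lip}
Let every $\phi_i$ be $L$-Lipschitz, and put
$t_0=\max\{0,\lceil n\log\frac{\lambda n}{2R^2L^2}\rceil\}$. Let
$\epsilon_P>0$ and
\[
T_0\ge t_0+\frac{16R^2L^2}{\lambda\epsilon_P},\qquad
T\ge T_0+n+\frac{4R^2L^2}{\lambda\epsilon_P}.
\]
Under any of Options I--IV we have $\E[P(\bar w)-D(\bar\alpha)]\le\epsilon_P$,
and $\E[\sup_\alpha D(\alpha)-D(\alpha^{(t)})]\le\epsilon_P/2$ for all
$t\ge T_0$.
\end{theorem}

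\subsubsection*{Related Work}

The plan of bounding the gap by the expected dual progress, and then
telescoping, is due to Shalev-Shwartz and Zhang \cite{SZ13,SZ12}, and we keep
it. What we change is the proof of the one-step bound. The argument of
\cite{SZ12} quotes both directions of the duality between smoothness and strong
convexity (see \cite{AP95}), one for $g^*$ and one for $\phi_i^*$. It estimates
the two conjugates separately and then balances the two resulting multiples of
$\|z\|_D^2$. The same balance underlies the certificates of D\"unner et al.\
\cite{DFTJ16}. It also underlies the shortest exposition we know, by Fareed and
Lodhi \cite{FL26}, which treats smooth scalar losses, the Euclidean regularizer
and exact coordinate maximization, and begins by proving that $\phi_i^*$ is
strongly convex.

We instead write the progress bound as one infimum over primal variables and
estimate the expression inside it pointwise. For Options I, II and V this takes
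the single line \eqref{eqn:line}, in arbitrary norms, with no curvature
estimate for $\phi_i^*$ and no term in $\|z\|_D^2$. Options III and IV are
defined as maximizers of the quadratic bound of \cite{SZ12}, so for them we do
recover that bound, from the same elementary lemma. For Lipschitz losses, we
replace the induction over a schedule of step sizes by the reciprocal recursion
familiar from gradient descent \cite{Nes04}.

The ingredients have precedents. Lemma~\ref{lem:slow} is a form of the
self-bounding property of nonnegative smooth functions, used for example by
Srebro, Sridharan and Tewari \cite{SST10}. Cancelling a gradient between two
points of a chord, as its proof does, is a classical device in the theory of
uniformly smooth functions \cite{AP95}. Defazio, Bach and Lacoste-Julien
\cite{DBL14} gave a primal form of SDCA. The closest work in viewpoint is the
analysis of MISO-Prox by Lin, Mairal and Harchaoui \cite{LMH15}, which keeps a
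lower model of each loss; its step size, certificate and constants differ from
those here. Two other direct analyses prove different statements: Quartz
\cite{QRZ14} changes the primal update and works in Euclidean norms, and
dual-free SDCA \cite{S15} takes the Euclidean regularizer and does not bound
the duality gap.

\section{Proofs}

No result from the papers above is used in this section. Fix $\alpha$ with
$D(\alpha)$ finite, and let $w=w(\alpha)$ and $a_i=X_i^\top w$. The residual of
the $i$th loss is
\[
r_i(x)=\phi_i(x)+\phi_i^*(-\alpha_i)+\alpha_i^\top x .
\]
It is nonnegative by the definition of $\phi_i^*$, it is $(1/\gamma)$-smooth
when $\phi_i$ is, and $r_i(a_i)=\rho_i$. The vector $-z=-u+\alpha_i$ is a
subgradient of $r_i$ at $a_i$, that is,
\begin{equation}\label{eqn:tangent}
r_i(y)+z^\top(y-a_i)\ge\rho_i\qquad\text{for all }y .
\end{equation}
Both the gap and the progress of a step can be read from the residuals.

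\begin{lemma}\label{lem:model}
We have $D(\alpha)\le P^*$ and $P(w)-D(\alpha)=\frac1n\sum_j\rho_j$. If
$\alpha^+$ results from adding $\Delta$ to $\alpha_i$, then
\begin{equation}\label{eqn:inf}
n\,[D(\alpha^+)-D(\alpha)]\ \ge\
\inf_{x,h}\Bigl[r_i(x)+\frac{\lambda n}2\|h\|_{P'}^2
+\Delta^\top(x-X_i^\top h-a_i)\Bigr]\ =\ Q_i(\Delta).
\end{equation}
\end{lemma}
\begin{proof}
The function
\[
M_\alpha(w')=P(w')-\frac1n\sum_jr_j(X_j^\top w')
=\lambda\,[g(w')-v(\alpha)^\top w']-\frac1n\sum_j\phi_j^*(-\alpha_j)
\]
lies below $P$ and has minimum $D(\alpha)$, attained at $w$. This proves the
first two claims. By \eqref{eqn:sc} and the definition of $\phi_i^*$,
respectively,
\begin{align*}
n\,[M_\alpha(w+h)-D(\alpha)]&\ge\tfrac{\lambda n}2\|h\|_{P'}^2,\\
n\,[M_{\alpha^+}-M_\alpha](w+h)
&=\phi_i^*(-\alpha_i)-\phi_i^*(-\alpha_i-\Delta)-\Delta^\top X_i^\top(w+h)\\
&=\inf_x\,[r_i(x)+\Delta^\top(x-X_i^\top h-a_i)]
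\end{align*}
whenever $g(w+h)$ is finite. Adding these and minimizing over $h$ gives the
inequality in \eqref{eqn:inf}. The equality follows from the last line and
$\inf_h[\frac{\lambda n}2\|h\|_{P'}^2-h^\top X_i\Delta]
=-\frac1{2\lambda n}\|X_i\Delta\|_{D'}^2$.
\end{proof}

Smoothness enters only through the next lemma, which does not need convexity.

\begin{lemma}\label{lem:slow}
If $r\ge0$ is $(1/\gamma)$-smooth, then for all $x,y$ and all $c>0$,
\[
r(x)+\frac1{2c}\|x-y\|_P^2\ \ge\ \frac{\gamma}{\gamma+c}\,r(y).
\]
\end{lemma}
\begin{proof}
With $\delta=y-x$, smoothness at $x$ gives
\begin{align*}
r(y)&\le r(x)+\nabla r(x)^\top\delta+\tfrac1{2\gamma}\|\delta\|_P^2,\\
0\le r(x-\tfrac\gamma c\delta)
&\le r(x)-\tfrac\gamma c\nabla r(x)^\top\delta+\tfrac\gamma{2c^2}\|\delta\|_P^2 .
\end{align*}
Add $\gamma$ times the first line to $c$ times the second, and divide by
$\gamma+c$.
\end{proof}

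We regard the method as running indefinitely, and write
\[
\epsilon_t=\E[P^*-D(\alpha^{(t)})],\qquad
G_t=\E[P(w^{(t)})-D(\alpha^{(t)})].
\]
Then $0\le\epsilon_t\le G_t$, and $\epsilon_0\le1$ by \eqref{eqn:norm}. The
one-step bounds below show that $D$ never decreases, so it is finite at every
iterate. Since $P$ is convex and $D$ is concave, both outputs satisfy
\begin{equation}\label{eqn:output}
\E[P(\bar w)-D(\bar\alpha)]\le\frac1{T-T_0}\sum_{t\in W}G_t ,
\end{equation}
where $W$ consists of $T-T_0$ consecutive integers starting at $T_0$ or
$T_0+1$.

\subsection{Proof of Theorem~\ref{thm:smooth}}

Let $c=R^2/(\lambda n)$ and $s=\gamma/(\gamma+c)=n/N$, the step of Option V.
Given $x$ and $h$, put $y=x-X_i^\top h$, so that
$\frac1{2c}\|x-y\|_P^2\le\frac{\lambda n}2\|h\|_{P'}^2$. By
Lemma~\ref{lem:slow} and \eqref{eqn:tangent}, the expression inside the infimum
in \eqref{eqn:inf}, for $\Delta=sz$, satisfies
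\begin{equation}\label{eqn:line}
r_i(x)+\frac{\lambda n}2\|h\|_{P'}^2+s\,z^\top(y-a_i)
\ \ge\ s\,r_i(y)+s\,z^\top(y-a_i)\ \ge\ s\rho_i .
\end{equation}
Thus Option V achieves
\begin{equation}\label{eqn:gain}
Q_i(\Delta)\ge\frac nN\,\rho_i .
\end{equation}
So do Options I and II, which maximize $Q_i$ over sets containing $sz$.
Section~\ref{sec:closed} checks \eqref{eqn:gain} for Options III and IV.

By Lemma~\ref{lem:model}, a step therefore raises $D$ by at least $\rho_i/N$,
and the mean of $\rho_i$ over $i$ is the gap. Hence
\[
\epsilon_t\le G_t\le N(\epsilon_t-\epsilon_{t+1}).
\]
The outer terms give $\epsilon_{t+1}\le(1-1/N)\,\epsilon_t$, and the right-hand
inequality telescopes. For every $\tau\ge0$ we obtain
\[
\sum_{t\ge\tau}G_t\le N\epsilon_\tau\le N\exp(-\tau/N).
\]
The first claim follows with $\tau=T$, and the second with $\tau=T_0$ and
\eqref{eqn:output}. \qed

\subsection{Options III and IV}\label{sec:closed}

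These options choose the $s\in[0,1]$ that maximizes the concave quadratic
\[
B(s)=s\rho_i+\frac{\gamma s(1-s)}2\|z\|_D^2-\frac{s^2K}{2\lambda n},
\]
where $K$ is $\|X_i\|^2\|z\|_D^2$, $R^2\|z\|_D^2$ or $R^2U$, according to the
variant. In each case $K\ge\|X_iz\|_{D'}^2$.

\begin{lemma}\label{lem:closed}
If $K\ge\|X_iz\|_{D'}^2$, then $Q_i(sz)\ge B(s)$ for all $s\in[0,1]$.
\end{lemma}
\begin{proof}
Since $Q_i(sz)=\inf_x[r_i(x)+sz^\top(x-a_i)]
-\frac{s^2}{2\lambda n}\|X_iz\|_{D'}^2$, it is enough to bound the bracket from
below by $s\rho_i+\frac12\gamma s(1-s)\|z\|_D^2$. If $\gamma s(1-s)=0$, use
$r_i\ge sr_i$ and \eqref{eqn:tangent}. Otherwise, Lemma~\ref{lem:slow} with
$c=\gamma(1-s)/s$ and \eqref{eqn:tangent} give, for every $y$,
\[
r_i(x)+sz^\top(x-a_i)\ge s\rho_i+sz^\top(x-y)-\frac1{2c}\|x-y\|_P^2 .
\]
The maximum of the right side over $y$ is $s\rho_i+\frac12cs^2\|z\|_D^2$, and
$cs^2=\gamma s(1-s)$.
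\end{proof}

In Theorem~\ref{thm:smooth} we have $K\le R^2\|z\|_D^2$, and $s=n/N$ satisfies
$\gamma(1-s)=sR^2/(\lambda n)$. So Options III and IV achieve
$Q_i(\Delta)\ge\max_{[0,1]}B\ge B(n/N)\ge\frac nN\rho_i$, which is
\eqref{eqn:gain}.

\subsection{Proof of Theorem~\ref{thm:lip}}

Both $-u$ and $-\alpha_i$ are slopes of affine minorants of $\phi_i$. Such a
slope $p$ has $\|p\|_D\le L$, because $p^\top x-L\|x\|_P$ is bounded above.
Hence $\|z\|_D\le2L$, and each of the three values of $K$ is at most $4R^2L^2$.
Put $C=2R^2L^2/\lambda$. By Lemmas~\ref{lem:model} and~\ref{lem:closed}, taking
$K=R^2\|z\|_D^2$ for Options I and II, each of Options I--IV achieves
\[
n\,[D(\alpha^+)-D(\alpha)]\ge\max_{[0,1]}B\ge s\rho_i-\frac{s^2C}n
\qquad\text{for all }s\in[0,1].
\]
The choice $s=0$ shows that $D$ never decreases. Setting $s=n/m$ and taking
expectations gives
\begin{equation}\label{eqn:rec}
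\epsilon_t\le G_t\le m(\epsilon_t-\epsilon_{t+1})+\frac Cm
\qquad\text{for every real }m\ge n .
\end{equation}
We use three values of $m$.

With $m=n$ we get $\epsilon_{t+1}-\frac Cn\le(1-\frac1n)(\epsilon_t-\frac Cn)$.
Since $t_0\ge n\log(n/C)$, it follows that
$\epsilon_{t_0}\le\frac Cn+\exp(-t_0/n)\le\frac{2C}n$.

For $t\ge t_0$ with $\epsilon_{t+1}>0$, take $m=2C/\epsilon_t\ge n$. Then
$\epsilon_t^2\le4C(\epsilon_t-\epsilon_{t+1})$, so
\[
\frac1{\epsilon_{t+1}}-\frac1{\epsilon_t}
\ge\frac{\epsilon_t-\epsilon_{t+1}}{\epsilon_t^2}\ge\frac1{4C}.
\]
Consequently $\epsilon_t\le4C/(2n+t-t_0)$ for all $t\ge t_0$. As
$T_0\ge t_0+8C/\epsilon_P$, we have $\epsilon_t\le\epsilon_P/2$ for $t\ge T_0$.
This proves the dual claim, because $\sup D\le P^*$.

Finally, take $m=T-T_0\ge n+2C/\epsilon_P$ and average \eqref{eqn:rec} over
$t\in W$. The sum telescopes, and \eqref{eqn:output} yields
$\E[P(\bar w)-D(\bar\alpha)]\le\epsilon_{T_0}+C/m\le\epsilon_P$. \qed

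\end{document}
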